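# Graph matching without edge correlation, seeds or low rank: the critical dimension is eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two graphs are drawn independently from an unknown graphon on the same $n$ latent positions, and one of them is shuffled. We determine when the graph matching problem undoes the shuffle. For every graphon bounded away from 0 and 1, the true correspondence is asymptotically almost surely the unique solution if and only if two random latent positions lie within neighborhood distance $r$ with probability $o(r^8)$. No seeds, smoothness or rank condition are needed. Over regular graphons of dimension $D$, the minimax expected number of mismatched vertices has order $\min(n,n^{2-D/4})$. The graph matching problem attains this rate, and seeding half of the vertices does not improve it. We also give a seedless algorithm, `ProfileMatch`, which attains the rate up to a factor $n^\varepsilon$ in $O(n^3\log^2n)$ operations. In particular, it is asymptotically perfect whenever $D>8$.

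## 1 Introduction

Networks are often measured more than once on the same objects, as with repeated scans of a brain or the accounts of one population on two platforms. Joint inference usually presumes a known vertex correspondence, and it loses power when the labels are wrong [1]. Graph matching aims to restore the labels.

Most guarantees for graph matching assume that corresponding edges are correlated. Qi, Andersson, Viechnicki and Lyzinski [2] showed that shared latent positions can take the place of this correlation. For conditionally independent $d$-dimensional Random Dot Product Graphs (RDPGs) with $s$ seeds, their `OmniMatch` algorithm perfectly aligns $s^\alpha$ further vertices when $\alpha<\min(2,d/4)$. This is a sufficient condition in a low-rank model, and it requires more than $\sqrt n$ seeds. It leaves open which kinds of shared structure make uncorrelated graphs matchable, and whether seeds are needed.

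We answer these questions for general graphons, which describe all dense latent position models.

- We give a necessary and sufficient condition for the graph matching problem to recover the truth (Theorem 1).
- We give a seedless polynomial-time algorithm for every graphon of dimension $D>4$. It is almost perfect throughout this range and perfect when $D>8$ (Theorem 2).
- We show that no estimator improves these two thresholds, or the error exponent, over the class of regular graphons, even with $n/2$ seeds (Theorem 3).

Sections 1.1 and 1.2 present the model and earlier work. Section 2 gives the algorithm and the theorems, Section 3 treats examples, and Section 4 discusses what remains open. All proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Pi_n$ for the permutations of $[n]$. The norm $\|\cdot\|$ is the Euclidean, $L^2$ or spectral norm. The $i$th row of a matrix $M$, taken as a column vector, is $M_i$. Positive constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$.

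### 1.1 Random graph models and the neighborhood distance

A *graphon* is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a probability space $(\Omega,\mu)$.

**Definition 1 (Shuffled graphon pair).** Draw $X_1,\dots,X_n$ independently from $\mu$. Put $P_{ij}=W(X_i,X_j)$ for $i\ne j$ and $P_{ii}=0$. Let $\sigma\in\Pi_n$ be unknown. We observe symmetric hollow matrices $A,B$ such that, given $X$, all the variables $A_{ij}$ and $B_{\sigma(i)\sigma(j)}$, $i<j$, are independent and Bernoulli$(P_{ij})$.

The RDPG is the case $W(x,y)=x^Ty$. In general, write $w_x=W(x,\cdot)\in L^2(\mu)$. The *neighborhood distance* [3] and its *correlation integral* [4] are
$$\delta(x,y)=\|w_x-w_y\|,\qquad \mathcal C(r)=\mathbb P\big(\delta(X_1,X_2)\le r\big).$$
Let $\mathbb B(x,r)$ be the closed $\delta$-ball, and put $\delta_{ij}=\delta(X_i,X_j)$.

**Definition 2 (Dimension).** A graphon *has dimension* $D$ if $\mu(\mathbb B(x,r))=r^{D+o(1)}$ as $r\to0$, uniformly in $x\in\Omega$. It is *$(D,K)$-regular* if $K^{-1}r^D\le\mu(\mathbb B(x,r))\le Kr^D$ for all $x$ and all $0<r\le1$.

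The dimension need not be an integer, and neither condition bounds the rank.

### 1.2 Alignment and matching

The graph matching problem (GMP) minimizes the number of edge disagreements. Equivalently, it seeks
$$\operatorname*{arg\,max}_{\pi\in\Pi_n}\ \sum_{i<j}A_{ij}B_{\pi(i)\pi(j)}.\tag{1}$$
Let $\operatorname{err}(\pi)=|\{i:\pi(i)\ne\sigma(i)\}|$, and let $N_n$ be the largest value of $\operatorname{err}$ among the solutions of (1). Following the usage in [5], we call $W$ *matchable* if $\mathbb P(N_n=0)\to1$.

With edge correlation, recovery is well understood for Erdős–Rényi graphs [6, 7] and has been extended to inhomogeneous models [8, 9]. Fishkind et al. [10, 11] combined edge correlation with *heterogeneity correlation*, a normalized variance of the edge probabilities. They gave empirical evidence that the resulting total correlation predicts matching performance.

Without edge correlation, Zhang [12] aligns samples from Lipschitz graphons in polynomial time. That guarantee makes the probability matrices close and does not identify vertices. Wang, Wu, Xu and Yolou [13] found the thresholds for matching observed Gram matrices of low-dimensional Gaussian clouds, building on [14]. Recently, Huang, Jiao, Li and Li [15, 16] obtained algorithms and information-theoretic limits for spherical geometric graphs with correlated latent vectors. Their kernel is a known hard threshold, and their dimension grows at least logarithmically in $n$. Here the kernel is unknown and general. To our knowledge, [2] is the only earlier guarantee of perfect recovery in the setting of Definition 1 with $W$ bounded away from 0 and 1.

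The exponent eight has a simple source. Swapping the partners of $i$ and $j$ lowers the objective (1) by about $n\delta_{ij}^2$ on average, against noise of order $\sqrt n$. Pairs closer than $n^{-1/4}$ are therefore confused, and there are about $n^2\mathcal C(n^{-1/4})$ of them. The difficulty is to show that nothing else goes wrong. A graphon may have many symmetries, and a permutation may move every vertex whose edges distinguish $i$ from $j$.

## 2 ProfileMatch

Like `OmniMatch`, our algorithm embeds both graphs in one space and ends with a linear assignment. In place of seeds it uses small weighted vertex sets that can be recognized in both graphs. They are recognized from random fluctuations in the local density of the latent positions.

The algorithm takes as parameters $D>4$ and a large integer $L$. Put
$$\gamma=L^{-3/2},\qquad R_\ell=n^{-1/D+\ell\gamma},\qquad k=\lceil n^{D\gamma(L+5)}\rceil,\qquad \phi(t)=\min\{1,(2-t)_+\}.$$
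Steps i–iv are carried out for each $H\in\{A,B\}$.

**i. Count common neighbors.** For $u\ne v$, set $\Gamma^H_{uv}=(H^2)_{uv}/n$.

**ii. Complete the diagonal.** Starting from $g=0$, apply the simultaneous update
$$g_u\leftarrow\tfrac12\max_{j\ne u}\ \min_{l\ne u,j}\big(3\Gamma^H_{uj}+\Gamma^H_{ul}-3\Gamma^H_{jl}+g_l\big)\tag{2}$$
a total of $\lceil\log^2n\rceil$ times. Set $\mathsf d^H_{uv}=g_u+g_v-2\Gamma^H_{uv}$ for $u\ne v$, and $\mathsf d^H_{uu}=0$.

**iii. Compute profiles.** For $3\le\ell\le L$, set $p^H_u(\ell)=\sum_v\phi(\mathsf d^H_{uv}/R_\ell^2)$.

**iv. Embed.** For each vertex $a$ of $A$ and each vertex $u$ of $H$, set
$$\Psi^H_{ua}=\sum_b\phi\big(8\|p^A_a-p^H_b\|_\infty\big)\,\phi\big(\mathsf d^H_{bu}/R_{L+3}^2\big).$$
Put $Y^H=H\Psi^H$.

**v. Assign.** Minimize $\sum_i\|Y^A_i-Y^B_{\pi(i)}\|^2$ over permutations satisfying $\|p^A_i-p^B_{\pi(i)}\|_\infty\le1/(10k)$ for all $i$. If there are none, return any permutation.

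For fixed $L$, step ii takes $O(n^3\log^2n)$ operations and each other step takes $O(n^3)$.

**Remark 1.** Common-neighbor counts are a standard tool in graphon estimation [17]. Step iii is a local version of the distance profiles of [18] and is related to the degree profiles of [19]. Step ii is needed because common neighbors estimate $\langle w_{X_u},w_{X_v}\rangle$ only for $u\ne v$. It recovers the diagonal crudely, but it makes almost the same error in both graphs, and that is enough.

### 2.1 Theoretical analysis

The first result makes no dimension assumption.

**Theorem 1.** *Let $W$ be any graphon.*

1. *If $\mathcal C(r)=o(r^8)$ as $r\to0$, then $W$ is matchable. If $W$ is bounded away from 0 and 1, this condition is also necessary.*
2. *If $\sup_x\mu(\mathbb B(x,r))=o(r^4)$, then $\mathbb EN_n=o(n)$.*
3. *Put $\kappa_n(x)=\int e^{-\sqrt n\,\delta(x,y)^2}d\mu(y)$. There are absolute constants $c_0,C>0$ such that, whenever $n\sup_x\kappa_n(x)\le c_0$,*
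$$\mathbb EN_n\le Cn^2\Big(\int\kappa_n\,d\mu+e^{-n^{1/5}}\Big).$$

The GMP is NP-hard in general. The second result achieves nearly the same accuracy efficiently.

**Theorem 2.** *Let $W$ have dimension $D>4$, let $\varepsilon>0$, and fix $L$ sufficiently large in terms of $D$ and $\varepsilon$. With probability tending to one, `ProfileMatch` sends every vertex to one whose latent position is within distance $n^{-1/4+\varepsilon}$ of its own. For all large $n$, its output $\hat\sigma$ satisfies*
$$\mathbb E\operatorname{err}(\hat\sigma)\le n^{2-D/4+\varepsilon}.$$
*In particular, if $D>8$ and $\varepsilon$ is small, then $\mathbb P(\hat\sigma=\sigma)\to1$.*

For the lower bound we allow seeds. Let $\sigma$ be uniform among the permutations that fix every vertex outside a known set $\mathcal U$ of size $\nu\ge2$.

**Theorem 3.** *For every $D>0$ there are $K_D,c>0$ and a probability distribution, not depending on $n$, on $(D,K_D)$-regular graphons with values in $[1/4,3/4]$, with the following property. If $W$ is drawn from this distribution, then every estimator $\hat\sigma$ satisfies:*

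1. *If $D\ge4$, then $\mathbb E\operatorname{err}(\hat\sigma)\ge c\nu^2n^{-D/4}$ and $\mathbb P(\hat\sigma\ne\sigma)\ge c\min(1,\nu^2n^{-D/4})$.*
2. *If $D<4$ and $\nu\ge n/2$, then $\mathbb E\operatorname{err}(\hat\sigma)=(1-o(1))\nu$.*

A $(D,K)$-regular graphon has $\sup\kappa_n=O(n^{-D/4})$, with a constant depending only on $D$ and $K$. Theorems 1 and 3 therefore give the minimax rate.

**Corollary 1.** *For every $D>0$ and $K\ge K_D$,*
$$\inf_{\hat\sigma}\ \sup_{W\ (D,K)\text{-regular}}\ \max_\sigma\ \mathbb E\operatorname{err}(\hat\sigma)\ \asymp\ \min(n,n^{2-D/4}).$$
*The GMP attains this rate. The rate is unchanged if $\lfloor n/2\rfloor$ vertices are seeded.*

**Remark 2.** The hard graphon need not change with $n$. For $D\le8$, Theorem 3 and Fatou's lemma show that every sequence of seedless estimators fails to be asymptotically perfect on some fixed regular graphon of dimension $D$.

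**Remark 3.** Any fixed number of graphs can be handled by matching each to the first. The expected error counts add.

## 3 Examples

**Random dot product graphs.** Here $\delta(x,y)^2=(x-y)^T\Sigma(x-y)$ with $\Sigma=\mathbb EX_1X_1^T$. Assumption 1 of [2] requires that $W$ be bounded away from 0 and 1, that $\Sigma$ have rank $d$, and that Euclidean balls have mass $O(r^d)$. The support is then bounded, so it splits into $O(r^{-d})$ sets of $\delta$-diameter at most $r$. By Cauchy–Schwarz, $\mathcal C(r)\ge cr^d$. Hence **the model of [2] is matchable if and only if $d\ge9$**. For $d\ge5$, the seedless GMP makes $O(n^{2-d/4})$ errors in expectation. If the density is bounded above and below on a convex body, as for the uniform Dirichlet law used in the matching simulations of [2], Theorem 2 applies with $D=d$.

**A discontinuous kernel of infinite rank.** On the sphere $S^d$ with uniform measure, let $W(x,y)=a+(b-a)\mathbf 1\{x^Ty\ge0\}$, where $0<a<b<1$. Then $\delta^2$ is proportional to the angle between $x$ and $y$, so $D=2d$. The graphon is matchable exactly when $d\ge5$, and `ProfileMatch` is then asymptotically perfect. This holds although $W$ is invariant under all rotations.

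**Heterogeneity correlation.** For a graphon with mean $\bar W$, the heterogeneity correlation of [10] converges to $\operatorname{Var}(W(X_1,X_2))/(\bar W(1-\bar W))$. Replacing $W$ by $\frac12+t(W-\frac12)$ multiplies $\delta$ by $t$ and preserves the condition $\mathcal C(r)=o(r^8)$. Thus matchable graphons can have arbitrarily small total correlation. In this model, matchability depends on the behavior of $\delta$ at small scales and not on the size of the variance.

## 4 Discussion

Shared latent positions suffice for seedless perfect matching under a condition that involves neither rank nor smoothness. Over regular graphons, the statistical and polynomial-time thresholds coincide: dimension four for almost perfect matching and dimension eight for perfect matching.

Three limitations remain. First, the necessity in Theorem 1 concerns the GMP, and Theorem 3 is a minimax statement. An estimator that exploits additional structure can do better on a particular graphon, as seeded `OmniMatch` does for RDPGs with $5\le d\le8$. Second, Theorem 2 needs two-sided bounds on ball masses. We do not know whether every matchable graphon can be matched in polynomial time. Third, our constants are large, and we make no claim about practical sample sizes.

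## Appendix A. Proofs of main results

We use two standard inequalities throughout. If $S$ is a sum of independent $[0,1]$-valued variables, Markov's inequality applied to $e^{\mp S}$ gives
$$\mathbb P(S\le\tfrac12\mathbb ES-t)\le e^{-t},\qquad\mathbb P(S\ge2\mathbb ES+t)\le e^{-t}.\tag{3}$$
In particular, outside an event of negligible probability,
$$\|P_i-P_j\|^2\le2n\delta_{ij}^2+2\sqrt n\quad\text{for all }i,j.\tag{4}$$
If $F$ is a function of independent variables, and changing the $t$th changes $F$ by at most $c_t$, then McDiarmid's inequality gives
$$\mathbb Ee^{\theta(F-\mathbb EF)}\le\exp\Big(\theta^2\sum_tc_t^2/8\Big).\tag{5}$$
In Sections A.1 and A.2 we relabel $B$ so that $\sigma$ is the identity.

**Proof road map.** For Theorem 1 we condition on a small block of vertices and on its image. The first moment then factors over cycles, as it does for point clouds [13, 14]. Lemma 1 bounds each cycle with no assumption on the image of the block. For Theorem 2 we show that step ii is local and stable. Resampling the points in annuli then shows that profiles separate distant vertices and that the embedding separates nearby ones. For Theorem 3 we give the graphon random structure at every scale.

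### A.1 Proof of Theorem 1

**Lemma 1.** *Let $f,f':\Omega\to\mathbb R^m$ and $h:\Omega\to(0,q]$ be measurable, and let $\beta>0$. Define*
$$h_f(x)=\int e^{-\frac\beta2\|f(x)-f(y)\|^2}d\mu(y),\qquad T(x,y)=\mathbf 1\{h_f(x)\le h(x)\}\,e^{-2\beta\|f(x)-f'(y)\|^2}.$$
*Then $\int T(x,y)\,d\mu(x)\le q$ for every $y$. Moreover, for $\ell\ge2$ and $x_{\ell+1}=x_1$,*
$$\int\prod_{t=1}^\ell T(x_t,x_{t+1})\,d\mu^{\otimes\ell}\le\ell q^{\ell-2}\int h\,d\mu.$$

*Proof.* Put $z=f'(y)$. Since $\frac12\|f(x)-f(x')\|^2\le\|f(x)-z\|^2+\|f(x')-z\|^2$, we have
$$h_f(x)\ge e^{-\beta\|f(x)-z\|^2}\int e^{-\beta\|f(x')-z\|^2}d\mu(x').$$
It follows that
$$\int\frac{T(x,y)}{h(x)}\,d\mu(x)\le1,\tag{6}$$
which implies the first claim.

Around any cycle, some $t$ has $h(x_{t+1})\ge h(x_t)$. By cyclic symmetry we may therefore insert the factor $h(x_\ell)/h(x_{\ell-1})$ at the cost of a factor $\ell$. Drop the factor $T(x_\ell,x_1)\le1$. Integrating $x_1,\dots,x_{\ell-2}$ in order gives at most $q^{\ell-2}$. Integrating $x_{\ell-1}$ gives at most 1 by (6), and integrating $x_\ell$ gives $\int h\,d\mu$. ∎

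**Proof of part 3.** By enlarging $C$ we may assume that $n$ exceeds any absolute constant. Put $J=\lceil n^{1/5}\rceil$ and $\beta=8J/\sqrt n$. Partition $[n]$ into $J$ blocks, each of size at least $n/(2J)$. For a block $U$, let $f_U(x)=(W(x,X_u))_{u\in U}$. Define
$$h=e^2\kappa_n+e^{-J},\qquad q=\sup h,\qquad\bar h=\int h\,d\mu.$$
If $c_0$ is small, then $e^{-J}\le\bar h\le q\le1$.

*Step 1: an event that does not depend on the permutation.* Fix $x,y$ and apply (3) with $t=|U|/\sqrt n\ge n^{3/10}/4$. Except with probability $e^{-t}$,
$$\frac\beta2\|f_U(x)-f_U(y)\|^2\ge\frac{2\sqrt n}{|U|}\|f_U(x)-f_U(y)\|^2\ge\sqrt n\,\delta(x,y)^2-2.$$
By Fubini's theorem and Markov's inequality, the set of exceptional $y$ has measure at most $e^{-J}$, except with probability $e^{J-t}$. Let $\mathcal E$ be the event that $h_{f_U}(X_i)\le h(X_i)$ for every block $U$ and every $i\notin U$. Then
$$\mathbb P(\mathcal E^c)\le nJe^{J-n^{3/10}/4}\le e^{-J}.$$

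*Step 2: the edge noise.* Let $\pi$ move exactly the vertices of a set $M$, with $|M|=m\ge2$. Summing over unordered pairs $e$, define
$$Z_\pi=\sum_eA_e(B_{\pi e}-B_e),\qquad\Delta_\pi=\sum_e(P_e-P_{\pi e})^2.$$
Every solution of (1) has $Z_\pi\ge0$, and $\mathbb E[Z_\pi\mid X]=-\Delta_\pi/2$. The variable $Z_\pi$ depends on at most $2mn$ edge indicators, each of which changes it by at most 1. Taking $\theta=128/\sqrt n$ in (5) gives
$$\mathbb P(Z_\pi\ge0\mid X)\le\exp\big(4096m-64\Delta_\pi/\sqrt n\big).$$

Put $\Delta_{\pi,U}=\sum_{i\notin U}\sum_{u\in U}(P_{iu}-P_{\pi i,\pi u})^2$, so that $\sum_U\Delta_{\pi,U}\le2\Delta_\pi$. Call $U$ *light* if $|U\cap M|\le2m/J$. At least half of the blocks are light. Hence $\Delta_\pi$ is at least $J/4$ times the average of $\Delta_{\pi,U}$ over light blocks. By Jensen's inequality,
$$\mathbb P(Z_\pi\ge0\mid X)\le e^{4096m}\operatorname*{avg}_{U\text{ light}}e^{-2\beta\Delta_{\pi,U}}.\tag{7}$$

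*Step 3: the latent positions.* Fix a light block $U$, put $V=U\cup\pi U$, and condition on $(X_v)_{v\in V}$. Define $T$ as in Lemma 1 with $f=f_U$ and $f'(y)=(W(y,X_{\pi u}))_{u\in U}$. Then
$$\mathbf 1_{\mathcal E}\,e^{-2\beta\Delta_{\pi,U}}\le\prod_{i\in M\setminus V}T(X_i,X_{\pi i}).$$
The conditional expectation of the right side factors over the nontrivial cycles of $\pi$.

A cycle of length $\ell$ that avoids $V$ contributes at most $\ell q^{\ell-2}\bar h$. A cycle that meets $V$ in $s\ge1$ vertices breaks into paths. Integrating each path from its first vertex bounds the contribution by
$$q^{\ell-s}\le e^{Js}q^{\ell-2}\bar h.$$
Since $|V\cap M|\le4m/J$, the extra factors multiply to at most $e^{4m}$. With (7), this gives
$$\mathbb P(Z_\pi\ge0,\ \mathcal E)\le e^{4100m}\prod_{\text{nontrivial cycles}}\ell q^{\ell-2}\bar h.$$

*Step 4: summation.* Put $C_0=e^{4101}$. If $c_0$ is small and $n$ is large, then $C_0nq\le1/2$. There are at most $n^\ell/\ell$ possible cycles of length $\ell$, and a permutation is determined by its set of nontrivial cycles. Therefore
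$$\mathbb Ee^{N_n\mathbf 1_{\mathcal E}}\le1+\sum_{\pi\ne\mathrm{id}}e^{\operatorname{err}(\pi)}\,\mathbb P(Z_\pi\ge0,\ \mathcal E)\le\exp\Big(\sum_{\ell\ge2}(C_0n)^\ell q^{\ell-2}\bar h\Big)\le e^{2C_0^2n^2\bar h}.$$
Jensen's inequality yields $\mathbb EN_n\le2C_0^2n^2\bar h+ne^{-J}$, as claimed. ∎

**Proof of part 2 and of sufficiency in part 1.** We have
$$\kappa_n(x)=\int_0^\infty e^{-t}\mu\big(\mathbb B(x,\sqrt t\,n^{-1/4})\big)\,dt.$$
Under the hypothesis of part 2, dominated convergence gives $n\sup\kappa_n\to0$. Part 3 then gives $\mathbb EN_n=o(n)$.

If $\mathcal C(r)=o(r^8)$, the hypothesis of part 2 holds because $\mu(\mathbb B(x,r))^2\le\mathcal C(2r)$. Dominated convergence also gives $n^2\int\kappa_n\,d\mu\to0$. Thus $\mathbb EN_n\to0$. ∎

**Proof of necessity in part 1.** Suppose that $\epsilon\le W\le1-\epsilon$ and that $\mathcal C(r)\ne o(r^8)$. By monotonicity, $n^2\mathcal C(n^{-1/4})\ge c$ for infinitely many $n$. Consider such $n$, and put $r=n^{-1/4}$.

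With probability bounded below, some pair has $\delta_{ij}\le2r$. If a ball of radius $r$ has mass at least $1/n$, this holds because that ball receives two points with probability bounded below. Otherwise, let $F$ count the pairs with $\delta_{ij}\le r$. Then $\mathbb EF\ge c$ and $\mathbb EF^2\le(\mathbb EF)^2+3\mathbb EF$, so the second moment inequality applies.

Condition on latent positions that contain such a pair and satisfy (4). For the transposition $\pi=(i\ j)$,
$$Z_\pi=-\sum_{u\ne i,j}(A_{iu}-A_{ju})(B_{iu}-B_{ju}).$$
Its mean is at least $-10\sqrt n$. Its summands are independent and bounded, and each has variance at least $4\epsilon^2(1-\epsilon)^2$. By the Berry–Esseen theorem, $Z_\pi>0$ with probability bounded below. On that event the identity does not solve (1). ∎

### A.2 Proof of Theorem 2

Put $\eta=\frac12-\frac2D>0$ and $\tau=n^{-1/2}\log n$, so that $\tau/R_1^2=o(n^{-\eta})$. Since $\gamma(L+5)\to0$ as $L\to\infty$, we may take $L\ge25$ so large that $k^{12}\le n^\eta$. Throughout, $n$ is sufficiently large.

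A *configuration* is a finite labeled family $(x_u)$ of points of $\Omega$. It is *even* if every ball of radius $R_1$ contains at least three of its points and every ball of radius $R_{L+4}$ contains at most $k$. An *input* for it is a symmetric array $\Gamma$ with
$$|\Gamma_{uv}-G_{uv}|\le\tau\quad(u\ne v),\qquad\text{where }G_{uv}=\langle w_{x_u},w_{x_v}\rangle.$$
The formulas for $g,\mathsf d,p,\Psi$ make sense for any inputs. We write $p_u$ and $\Psi$, without superscripts, for the values obtained from the exact input $G$.

The sample $(X_u)$ is even except with negligible probability. To see this, take a maximal $R_1/2$-separated subset of $\Omega$, which has polynomial size. Apply (3) to the balls of radii $R_1/2$ and $2R_{L+4}$ about its points. Their expected counts are $n^{D\gamma+o(1)}$ and $n^{D\gamma(L+4)+o(1)}$.

Given $X_u$ and $X_v$, the count $(H^2)_{uv}$ is Binomial$(n-2,G_{uv})$. So, except with negligible probability,
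$$|\Gamma^H_{uv}-G_{uv}|\le\tau/2\quad\text{for all }u\ne v\text{ and }H\in\{A,B\}.\tag{8}$$

#### A.2.1 The diagonal completion is local

**Lemma 2.** *For an even configuration and any input, $|\mathsf d_{uv}-\delta(x_u,x_v)^2|\le CR_1^2$. Consequently, for $\ell\ge3$,*
$$\phi(\mathsf d_{uv}/R_\ell^2)=\begin{cases}1&\text{if }\delta(x_u,x_v)\le0.9R_\ell,\\0&\text{if }\delta(x_u,x_v)\ge1.5R_\ell.\end{cases}\tag{9}$$
*Suppose that two even configurations have the same points in $\mathbb B(x_u,R_2)$, and that their inputs differ by at most $\epsilon$ on pairs of these points. Then their values of $g_u$ differ by at most $7\epsilon$ plus a negligible term.*

*Proof.* The map (2) contracts the supremum norm by $1/2$. Its computed iterate is thus negligibly close to its fixed point, and it suffices to treat the fixed point $g$.

Write $r=R_1$, $e_u=g_u-G_{uu}$ and $E=\frac12\|e\|_\infty+\frac72\tau$. Fix $u$ and put $a_j=w_{x_j}-w_{x_u}$. Expanding the inner products shows that
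$$\Big|\tfrac12(3\Gamma_{uj}+\Gamma_{ul}-3\Gamma_{jl}+g_l)-G_{uu}-Q(a_j,a_l)\Big|\le E,$$
where $Q(a,b)=\frac12\|b\|^2-\frac32\langle a,b\rangle$. This quadratic satisfies
$$Q(a,b)\ge-\tfrac98\|a\|^2,\qquad Q(a,b)\ge\tfrac14\|b\|^2-\tfrac94\|a\|^2,\tag{10}$$
$$Q(a,b)\le\tfrac34r^2-\tfrac34\|a\|^2\quad\text{if }\|b-a\|\le r.\tag{11}$$
By evenness, some $j\ne u$ has $\|a_j\|\le r$. Also, for every $j$, some $l\ne u,j$ has $\|a_l-a_j\|\le r$. Hence $|e_u|\le\frac98r^2+E$. It follows that $\|e\|_\infty\le\frac94r^2+7\tau\le10r^2$, which proves the first claim.

Now $E\le9r^2$. By (11), a maximizing $j$ in (2) has $\|a_j\|\le C_1r$. By (10) and (11), whenever $\|a_j\|\le C_1r$, a minimizing $l$ has $\|a_l\|\le C_2r$. Here $C_1\le C_2$ are absolute constants. The fixed-point equation therefore remains true when $j$ and $l$ are restricted to these two balls.

Given two configurations as in the statement, let $\Delta_m$ be the largest discrepancy between their fixed points on $\mathbb B(x_u,mC_2r)$. The restricted equations give $\Delta_m\le\frac72\epsilon+\frac12\Delta_{m+1}$ as long as $(m+1)C_2r\le R_2$. Iterating gives $\Delta_0\le7\epsilon+2^{-cn^\gamma}$. ∎

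#### A.2.2 Profiles and embeddings separate vertices

In the next two proofs we fix $X_i,X_j$ and replace the other $n-2$ points by a Poisson process of intensity $n\mu$. This process has exactly $n-2$ points with probability at least $c/\sqrt n$. Returning to the original model therefore multiplies probability bounds by at most $C\sqrt n$.

Call a configuration *good* if it is even and
$$\|p_u-p_v\|_\infty<\tfrac13\quad\Longrightarrow\quad\delta(x_u,x_v)\le R_{L+1}.\tag{12}$$

**Lemma 3.** *The sample is good with probability at least $1-n^{3-\sqrt L}$.*

*Proof.* Fix $X_i,X_j$ with $\delta_{ij}>R_{L+1}$. For $3\le\ell\le L$, let $F_\ell$ count the Poisson points in the annulus
$$\{y:2R_{\ell-1}<\delta(X_i,y)\le R_\ell/2\}.$$
These counts are independent and Poisson, with means $n^{D\gamma\ell+o(1)}$. Condition on the process outside the annuli, and consider the completions that are even.

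By (9), each term of $p_i(\ell)$ is a 0 or a 1 determined by distance, unless its point lies at distance between $0.9R_\ell$ and $1.5R_\ell$ from $X_i$. Such points, and $X_i$ itself, are farther than $R_2$ from all the annuli. So are all points that contribute to $p_j$. By Lemma 2, in every even completion,
$$p_i(\ell)-p_j(\ell)=F_3+\dots+F_\ell+c_\ell+o(1),$$
where $c_\ell$ does not depend on the completion and the error is uniform.

The partial sums are integers. Hence at most one value of $(F_3,\dots,F_L)$ is compatible with evenness and $\|p_i-p_j\|_\infty<1/3$. A Poisson variable of mean $\lambda$ has no atom larger than $\lambda^{-1/2}$. The probability of that value is therefore at most
$$n^{-\frac{D\gamma}2\sum_{\ell=3}^L\ell+o(1)}\le n^{-\sqrt L}.$$
Multiply by $C\sqrt n$, sum over pairs, and add the probability that the sample is not even. ∎

**Lemma 4.** *Outside an event of negligible probability, a good sample satisfies*
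$$\|\Psi^T(P_i-P_j)\|^2\ge n\delta_{ij}^2/k^3\quad\text{whenever }\delta_{ij}\ge n^{-1/4}.$$

*Proof.* Fix such $X_i,X_j$ and put $v=w_{X_i}-w_{X_j}$, so that $|v|\le1$. Let $\mathcal N$ be a maximal $R_1$-separated subset of $\Omega$, and define
$$\mathcal A(z)=\{y:R_{L+2}<\delta(z,y)\le R_{L+3}/2\},\qquad z\in\mathcal N.$$
These annuli cover $\Omega$. Indeed, comparing ball masses shows that every $y$ has a point $y'$ at distance in $(2R_{L+2},R_{L+3}/4]$, and we may take $z$ within $R_1$ of $y'$.

Each point of $\mathcal N$ has at most $n^{D\gamma(L+3)+o(1)}<k$ others within distance $R_{L+4}$. Greedy coloring splits $\mathcal N$ into $k$ classes, each with mutual distances exceeding $R_{L+4}$. Some class $\{z_t\}$ therefore satisfies
$$\sum_tV_t\ge n\delta_{ij}^2/k,\qquad\text{where }V_t=n\int_{\mathcal A(z_t)}v^2\,d\mu\le k.$$

Condition on the Poisson process outside the annuli $\mathcal A(z_t)$, and consider the good completions. If there are any, we can choose for each $t$ an already revealed vertex $a_t$ within $R_1$ of $z_t$. Let $S_t$ be the sum of $v$ over the Poisson points in $\mathcal A(z_t)$.

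By (12), only vertices $b$ within $R_{L+1}$ of $a_t$ contribute to column $a_t$ of $\Psi$. Their profiles involve only points farther than $R_2$ from the annuli. By Lemma 2, their weights $\phi(8\|p_{a_t}-p_b\|_\infty)$ are the same in all good completions, up to negligible errors. The sum $\lambda_t$ of these weights is at least 1, because of the term $b=a_t$.

By (9), $\Psi_{ua_t}=\lambda_t$ for points $u$ in $\mathcal A(z_t)$, and $\Psi_{ua_t}=0$ in the other annuli. For any remaining point $u$, either (9) determines $\phi(\mathsf d_{bu}/R_{L+3}^2)$, or $u$ is farther than $R_2$ from all the annuli and Lemma 2 applies. Thus, up to a negligible error,
$$\big(\Psi^T(P_i-P_j)\big)_{a_t}=\lambda_t(S_t-c_t),\tag{13}$$
where $c_t$ does not depend on the completion.

Let $\zeta\sim N(0,2)$, so that $e^{-x^2}=\mathbb Ee^{\mathrm i\zeta x}$. The characteristic function of $S_t$ at $\zeta$ has modulus
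$$\exp\Big(-n\int_{\mathcal A(z_t)}(1-\cos\zeta v)\,d\mu\Big),$$
which is at most $e^{-V_t/5}$ when $1\le|\zeta|\le2$. Whatever the value of $c_t$, it follows that
$$\mathbb Ee^{-(S_t-c_t)^2}\le1-c(1-e^{-V_t/5})\le e^{-c'V_t/k}.$$
The $S_t$ are independent, so
$$\mathbb P\Big(\sum_t(S_t-c_t)^2\le4n\delta_{ij}^2/k^3\Big)\le\exp\big(4n\delta_{ij}^2/k^3-c'n\delta_{ij}^2/k^2\big).$$
This is negligible, because $n\delta_{ij}^2\ge\sqrt n\ge k^{12}$. Combining it with (13) and a union bound over pairs proves the lemma. ∎

#### A.2.3 The edge noise

Write $M=\Psi\Psi^T$ and $\widehat M=\Psi^A(\Psi^B)^T$. Then $\langle Y^A_i,Y^B_j\rangle=A_i^T\widehat MB_j$.

**Lemma 5.** *Outside an event of negligible probability, a good sample satisfies, for all $i,j$ and $H$,*
$$\|p^H_i-p_i\|_\infty\le\frac1{20k},\qquad\|\widehat M-M\|\le k^5n^{-\eta},\qquad|A_i^T\widehat MB_j-P_i^T\widehat MP_j|\le3k^5\sqrt n.$$

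*Proof.* Assume (8). We first record bounds that hold on a good configuration for any two inputs in place of $\Gamma^A,\Gamma^B$.

A profile coordinate has at most $k$ contributing terms. By Lemma 2, it is within $Ck\tau/R_1^2\le1/(20k)$ of its exact value. This is the first claim.

By (12) and (9), the entries $\Psi^H_{ua}$ then lie in $[0,k]$ and vanish unless $\delta_{ua}\le2R_{L+3}$. Hence the entries $\widehat M_{uv}$ lie in $[0,k^3]$ and vanish unless $\delta_{uv}\le4R_{L+3}$. This leaves at most $k$ positions in each row and column.

Now replace the inputs by others that differ from them by at most $\epsilon\ge1/n$ on pairs in $\mathbb B(X_u,R_{L+4})$. By Lemma 2, the relevant values of $\mathsf d$ change by $O(\epsilon)$. The relevant profiles then change by $O(k\epsilon/R_1^2)$, and the relevant entries of $\Psi^H$ by $O(k^2\epsilon/R_1^2)$. Each entry in row $u$ of $\widehat M$ therefore changes by at most
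$$Ck^4\epsilon/R_1^2.\tag{14}$$
Taking $\epsilon=\tau$ and bounding row and column sums proves the second claim.

For the third claim we use a leave-one-out argument. Modify $\Gamma^A$ by subtracting $A_{ui}A_{iv}/n$ from each entry with $u,v\ne i$, and by using $G$ in row and column $i$. Modify $\Gamma^B$ in the same way at $j$. By (8), the modified arrays are inputs. Let $M^{ij}$ be the matrix they produce in place of $\widehat M$.

If $X_u$ is farther than $R_{L+4}$ from both $X_i$ and $X_j$, then (14) applies with $\epsilon=1/n$ and is at most $k^4/\sqrt n$. There are at most $2k$ other rows. Hence
$$\sum_{u,v}|\widehat M_{uv}-M^{ij}_{uv}|\le k^5\sqrt n+2k^5\le2k^5\sqrt n.\tag{15}$$

Condition on $X$, on the edges of $A$ not at $i$, and on the edges of $B$ not at $j$. These determine $M^{ij}$. The entries of $A_i$ and $B_j$ remain independent, with means $P_i$ and $P_j$. When the sample is good and the modified arrays are inputs, each of these entries changes $A_i^TM^{ij}B_j$ by at most $k^4$. By (5),
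$$|A_i^TM^{ij}B_j-P_i^TM^{ij}P_j|\le k^5\sqrt n$$
except with probability $2e^{-k^2}$. Since $|A_{iu}B_{jv}-P_{iu}P_{jv}|\le1$, (15) and a union bound finish the proof. ∎

#### A.2.4 The assignment

The sample is good, and (4) and the conclusions of Lemmas 4 and 5 hold, with probability at least $1-2n^{3-\sqrt L}$. We work on this event. By Lemma 5, the identity is feasible in step v.

Let $(i_1,\dots,i_m)$ be a nontrivial cycle of $\hat\sigma$. The exact profiles of consecutive vertices differ by at most $1/(5k)$. If $m>k$, then (12) puts $k+1$ points in $\mathbb B(X_{i_1},R_{L+1})$, contradicting evenness. Thus $m\le k$.

With cyclic indices, put $v_t=P_{i_t}-P_{i_{t+1}}$ and $\Lambda=n\max_t\delta_{i_ti_{t+1}}^2$. Suppose that $\Lambda\ge\sqrt n$. Replacing the cycle by fixed points is feasible, so optimality and Lemma 5 give
$$\sum_tP_{i_t}^T\widehat Mv_t\le6k^6\sqrt n.$$
Since $M=\Psi\Psi^T$ and $\sum_tv_t=0$, the left side equals
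$$\frac12\sum_t\|\Psi^Tv_t\|^2+\sum_t(P_{i_t}-P_{i_1})^T(\widehat M-M)v_t.$$
The first term is at least $\Lambda/(2k^3)$ by Lemma 4. By (4), $\|v_t\|^2\le4\Lambda$. The second term is therefore at most $4k^7n^{-\eta}\Lambda\le4\Lambda/k^5$ in absolute value. It follows that $\Lambda\le k^{10}\sqrt n$.

Every vertex is thus matched within distance $k^5n^{-1/4}$. Each mismatched vertex belongs to a pair at most this far apart, so
$$\mathbb E\operatorname{err}(\hat\sigma)\le n^2\mathcal C(k^5n^{-1/4})+2n^{4-\sqrt L}=k^{5D}n^{2-D/4+o(1)}+2n^{4-\sqrt L}.$$
Taking $L$ large proves the theorem. ∎

### A.3 Proof of Theorem 3

Let $\Omega=\{\pm1\}^{\mathbb N}$ with the uniform measure, and write $x_{|\ell}$ for the prefix of $x$ of length $\ell$. Put $\varrho=2^{-1/D}$. For each $\ell\ge0$ and each unordered pair of possibly equal words $\alpha,\alpha'$ of length $\ell$, let $\xi_\ell\{\alpha,\alpha'\}$ be an independent uniform sign. Define
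$$W_\xi(x,y)=\frac12+\frac{1-\varrho}4\sum_{\ell\ge0}\varrho^\ell\,\xi_\ell\{x_{|\ell},y_{|\ell}\}\,x_{\ell+1}y_{\ell+1}.$$
Its values lie in $[1/4,3/4]$.

The terms of different levels $\ell$ are orthogonal as functions of $y$. If the longest common prefix of $x$ and $x'$ has length $m$, then their terms agree below level $m$ and are opposite at level $m$. Hence
$$\frac{1-\varrho}2\,\varrho^m\le\delta(x,x')\le\frac{1-\varrho}{2\sqrt{1-\varrho^2}}\,\varrho^m.$$
A prefix of length $m$ has probability $2^{-m}=(\varrho^m)^D$. So every $W_\xi$ is $(D,K_D)$-regular, with $K_D$ depending only on $D$.

Fix a depth $m$. Partition $[n]$ into *cells* $S_1,S_2,\dots$ according to the length-$m$ prefixes of the latent positions, and put $\Theta=\sum_t|S_t|^2$.

**Lemma 6.** *If $i\in\mathcal U$ lies in the cell $S$, then every estimator satisfies*
$$\mathbb P\big(\hat\sigma(i)=\sigma(i)\mid X\big)\le\frac1{|S\cap\mathcal U|}+\varrho^{2m}|S|\sqrt\Theta.$$

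*Proof.* Condition on $X$. Condition also on all the signs except those $\xi_\ell\{\alpha,\alpha'\}$ for which $\ell\ge m$ and one of the two words extends the prefix of $S$. Then $P_e$ is fixed for pairs $e$ disjoint from $S$.

Let $E_t$ be the set of pairs with one end in $S$ and the other in $S_t$, allowing $S_t=S$. For $e\in E_t$ we have $P_e=a_t+\zeta_e$. Here $a_t\in[1/4,3/4]$ is fixed, $\mathbb E\zeta_e=0$ and $|\zeta_e|\le\varrho^m/4$. The families $(\zeta_e)_{e\in E_t}$ are independent for different $t$.

Let $\mathbb P_1$ be the resulting law of the unshuffled pair of graphs. Let $\mathbb P_0$ be the law obtained by setting every $\zeta_e$ to zero. Under $\mathbb P_0$, the two graphs are independent and invariant under permutations of $S$. After shuffling, the observations therefore have the same law under $\sigma$ and under $\sigma\circ\pi$, for every permutation $\pi$ of $S\cap\mathcal U$. So under $\mathbb P_0$ the probability of success at $i$ is at most $1/|S\cap\mathcal U|$.

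Let $\zeta'$ be an independent copy of $\zeta$. The usual second-moment formula for a mixture gives
$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\prod_t\mathbb E\prod_{e\in E_t}\Big(1+\frac{\zeta_e\zeta_e'}{a_t(1-a_t)}\Big)^2\le\prod_t\mathbb E\exp\Big(\sum_{e\in E_t}\frac{2\zeta_e\zeta_e'}{a_t(1-a_t)}\Big).$$
The $t$th exponent has mean zero and absolute value at most $\varrho^{2m}|S||S_t|$. By Hoeffding's lemma, the product is at most $\exp(\varrho^{4m}|S|^2\Theta/2)$. Relative entropy is at most $\log(1+\chi^2)$, so Pinsker's inequality bounds the total variation distance by $\varrho^{2m}|S|\sqrt\Theta$. ∎

**Proof of part 1.** Choose $C_*\ge2$ with $2\sqrt6\,C_*^{-2/D}\le1/4$. Consider any $m$ with $2^m\ge C_*n^{D/4}$, so that $2^m\ge2n$. For distinct $i,j\in\mathcal U$, let $\mathcal F_{ij}$ be the event that $\{i,j\}$ is a cell and $\Theta\le6n$.

The pair is a cell with probability $2^{-m}(1-2^{-m})^{n-2}\ge2^{-m}/2$. Given this, the mean of $\Theta$ is at most $3n$. Thus $\mathbb P(\mathcal F_{ij})\ge2^{-m}/4$. On $\mathcal F_{ij}$, Lemma 6 shows that $i$ is mismatched with conditional probability at least $1/4$.

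For fixed $i$ these events are disjoint, so $\mathbb E\operatorname{err}(\hat\sigma)\ge\nu(\nu-1)2^{-m}/16$. The least admissible $m$ gives the first bound.

For the second bound, take the least $m$ with $2^m\ge C_*\max(n^{D/4},\nu^2)$, and put $\lambda=\binom\nu22^{-m}\le1/4$. The events for two distinct pairs occur together with probability at most $2^{-2m}$. By Bonferroni's inequality, some $\mathcal F_{ij}$ occurs with probability at least $\lambda/4-\lambda^2/2\ge\lambda/8$. Hence
$$\mathbb P(\hat\sigma\ne\sigma)\ge\lambda/32\ge c\min(1,\nu^2n^{-D/4}).\qquad∎$$

**Proof of part 2.** Take $2^m\asymp n^{1-a}$ for a small $a>0$. Let $S$ be the cell of a given $i\in\mathcal U$. Binomial moments give
$$\mathbb E\frac1{|S\cap\mathcal U|}\le\frac{2^m}\nu\to0,\qquad\mathbb E|S|^2=O(n^{2a}),\qquad\mathbb E\Theta=O(n^{1+a}).$$
By Cauchy–Schwarz, the last term in Lemma 6 has mean $O\big(n^{-2(1-a)/D+a+(1+a)/2}\big)$. Since $D<4$, this tends to zero when $a$ is small. Each unseeded vertex is therefore matched correctly with probability $o(1)$, uniformly over the vertex and the estimator. ∎
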